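# MULTIPLICITY OF SOLUTIONS, DISCOUNT RATE, AND A PHASE RULE IN INFINITE HORIZON OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many optimal trajectories can start from one state of a discounted infinite horizon problem in $\mathbb R^n$, disregarding ties that a small change of the running cost removes. The problem is autonomous, with a compact control set, convex extended velocity sets, a bounded Lipschitz running cost, $\delta$-Lipschitz dynamics and discount rate $\lambda$. Optimal trajectories are counted by a multiplicity defined through their forks. After a typical potential is added to the cost, every state has multiplicity at most $2+(n-1)\max\{1,\delta/\lambda\}$. In particular, the Gibbs bound $n+1$ holds when $\lambda>(1-1/n)\delta$, and it is attained. For $n\ge4$ and $\lambda<\delta$, smooth examples reach every integer strictly below the general bound, for an open set of potentials. Under the hyperbolic discount $(1+t)^{-2}$ there is no finite bound: in a smooth example in $\mathbb R^3$, every small potential admits a state whose optimal trajectories end on a Cantor set of rays.

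**Keywords.** Infinite horizon problem, value function, Skiba point, generic property, phase rule.

## 1. Introduction

Many models of growth and resource management lead to the problem

$$W(x_0)=\inf\int_0^\infty e^{-\lambda t}\ell(x(t),u(t))\,dt, \tag{1.1}$$

where $\lambda>0$ and the infimum is taken over the trajectory-control pairs of

$$x'(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\qquad x(0)=x_0\in\mathbb R^n. \tag{1.2}$$

Such a problem may have several solutions. The states where this happens, known as Skiba points [16], are the thresholds between different long run policies.

Cannarsa and Frankowska [6, Corollary 5.7] bounded the number of solutions from below. For a strictly convex Hamiltonian, it is no smaller than the number of limiting subgradients of $W$ at $x_0$. They also proved that $W$ is locally Lipschitz when the discount dominates the expansion of the dynamics [6, Example 6.3]. Their lower bound needs only continuity of $W$, so it remains valid under weaker discounting. We look for a bound from above, and ask whether it feels the loss of Lipschitz regularity.

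Symmetry can produce any number of solutions, so the question concerns ties that survive when $\ell$ is replaced by $\ell+\varphi(x)$ with a small potential $\varphi$. A tie between $m$ solutions imposes $m-1$ equations on the $n$ coordinates of $x_0$. This suggests $m\le n+1$, as in the phase rule of Gibbs. Three lines of work bear on this guess.

1. Skiba points of smooth models have been studied by bifurcation, perturbation and numerical methods, mainly when the competing solutions tend to steady states or cycles, cf. [3, 8, 18].

2. For smooth, strictly convex problems on a finite horizon, optimal trajectories correspond to reachable gradients of the value function [7]. For a control-affine system and a generic terminal cost, the non-conjugate states with several solutions lie locally on finitely many hypersurfaces [5].

3. Concavity of the optimal value with respect to a potential underlies weak forms of the phase rule in statistical mechanics [10] and Mañé's generic uniqueness theorem [13]. The result closest to ours is due to Bernard and Contreras [2]. For a generic Tonelli Lagrangian, every cohomology class has at most $1+b_1$ ergodic minimizing measures, where $b_1$ is the first Betti number.

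We borrow from [2, 13] the idea of testing invariant objects, here occupation measures, against finitely many potentials. In [2] the parameter enters the action linearly. Our parameter is the initial state, on which the value depends only in a Hölder way, and this changes the answer.

Let $f(\cdot,u)$ be $\delta$-Lipschitz and set

$$\kappa=\max\{1,\delta/\lambda\}.$$

We attach to each state a multiplicity $N$, which is the number of its optimal trajectories when these form a tree. Under Assumptions (H) below, a typical potential gives

$$N(x_0)\le 2+(n-1)\kappa\qquad\text{for every }x_0\in\mathbb R^n, \tag{1.3}$$

cf. Theorem 4.1. No differentiability or controllability is required. In the setting of [6, Corollary 5.7], the same number bounds the cardinality of every limiting subdifferential of the value function, cf. Corollary 4.2.

Thus the Gibbs bound holds for $\lambda>(1-1/n)\delta$. Below this rate it can fail persistently. If $n\ge4$ and $m\ge n+2$, then

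$$\lambda=\frac{(n-1)\,\delta}{m-2}$$

is the exact threshold for multiplicity $m$. Above it, a typical potential has no state of multiplicity $m$ or more. Below it, there are smooth problems in which every small potential has one, cf. Theorem 5.3. Finally, Theorem 6.1 shows that a hyperbolic discount allows a persistent continuum of separate solutions.

The formula has an informal explanation. The dynamics can reveal the digits of $x_0$ at rate $\delta$ in each of the $n-1$ directions transverse to the motion, and keeping one tie alive consumes digits at rate $\lambda$. A similar balance appears in data rate theorems [14]. Our examples rest on space filling lacunary series, which go back to [15], and on the covering mechanism of the blenders of [4].

**Remark 1.1.** Only the running cost is perturbed. We do not decide what happens exactly at the threshold, nor whether (1.3) is optimal for all rates when $n=2$ or $3$. The sharp examples have unbounded trajectories. Example 5.5 shows that bounded trajectories also allow arbitrarily large persistent multiplicity in a fixed dimension.

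Section 2 collects preliminaries, and Section 3 introduces the multiplicity. The upper bound is proved in Section 4 and its sharpness in Section 5. Section 6 treats the hyperbolic discount. The appendix identifies the multiplicity with a dimension.

## 2. Some Elements of Genericity and Classical Analysis

For a bounded Lipschitz function on $\mathbb R^n$, set $\|\varphi\|=\sup|\varphi|+\operatorname{Lip}\varphi$. We write $C_b^r$ for the functions whose derivatives up to order $r$ are continuous and bounded. Potentials belong to a Banach or Fréchet space $X$ that contains $C_c^\infty(\mathbb R^n)$ and embeds continuously in the bounded Lipschitz functions. For instance, $X=C_b^r$ with $1\le r\le\infty$.

**Definition 2.1.** A closed set $B\subset X$ is *thin* if there is a finite dimensional subspace $Y\ne\{0\}$ of $X$ all of whose translates meet $B$ in a set of Lebesgue measure zero. A property is *typical* if it holds outside a countable union of thin sets.

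A thin set has empty interior. Hence a typical property holds on a residual subset of $X$, and it is also prevalent in the sense of [9].

We shall use two classical results.

*Titchmarsh's theorem* [17]. Let $a_0,\dots,a_d$ be continuous on $\mathbb R_+$ with $a_j(t_j)\neq0$. Then the convolution $a_0*\dots*a_d$ does not vanish identically on $[0,\tau]$ for any $\tau>\sum t_j$.

*The KKM lemma* [11]. Suppose that closed sets $C_0,\dots,C_n$ cover an $n$-simplex, and that each $C_i$ misses the facet opposite to the $i$-th vertex. Then these sets have a common point.

## 3. Multiplicity of the Infinite Horizon Problem

**Assumptions (H):**

i) $U$ is a nonempty compact subset of a Euclidean space, and $f$, $\ell$ are continuous;

ii) $f(\cdot,u)$ is $\delta$-Lipschitz for every $u\in U$;

iii) $\ell$ is bounded, and Lipschitz in $x$ uniformly in $u$;

iv) the set $\{(f(x,u),\ell(x,u)+r):u\in U,\ r\ge0\}$ is convex for every $x$.

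Denote by $W_\varphi$ the value function for the running cost $\ell+\varphi$, and by $\mathcal S_\varphi(z)$ the set of optimal trajectories starting at $z$. Clearly $|W_\varphi-W_{\tilde\varphi}|\le\sup|\varphi-\tilde\varphi|/\lambda$.

Trajectories with the same control separate at most like $e^{\delta t}$, and $\min\{1,\rho\}\le\rho^\alpha$ for $0<\alpha\le1$. This gives the well known estimate (cf. [1])

$$|W_\varphi(x)-W_\varphi(y)|\le C_\alpha(1+\|\varphi\|)\,|x-y|^\alpha\qquad\text{for }0<\alpha<1/\kappa. \tag{3.1}$$

After a constant is added to the cost, assumptions (H1) and (H2) of [6] hold. The compactness argument of [6, Proposition 3.1] and the dynamic programming principle yield two standard facts.

**(P1)** The sets $\mathcal S_\varphi(z)$ are nonempty. If $x_j\in\mathcal S_{\varphi_j}(z_j)$, $z_j\to z$ and $\varphi_j\to\varphi$ uniformly, then a subsequence of $x_j$ converges locally uniformly to an element of $\mathcal S_\varphi(z)$.

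**(P2)** Tails of optimal trajectories are optimal. So is any trajectory on $\mathbb R_+$ obtained by a locally finite concatenation of arcs of optimal trajectories.

Two trajectories have the same *germ* if they agree on some interval $[0,\tau]$ with $\tau>0$. Let $g_\varphi(z)$ be the number of germs in $\mathcal S_\varphi(z)$. We call $z$ a *fork* if $g_\varphi(z)\ge2$.

**Definition 3.1.** Let $R$ be the set of states visited by the trajectories in $\mathcal S_\varphi(x_0)$. The *multiplicity* of $x_0$ is

$$N_\varphi(x_0)=1+\sum_{z\in R}\big(g_\varphi(z)-1\big)\in\{1,2,\dots,\infty\}.$$

Thus $N_\varphi(x_0)=1$ means that the optimal trajectory is unique, and $N_\varphi(x_0)\ge g_\varphi(x_0)$. We count forks because a single state where both waiting and leaving are optimal already produces a continuum of trajectories.

The *occupation measure* of a trajectory $x$ is $\mu_x(A)=\int_0^\infty e^{-\lambda t}\mathbf 1_A(x(t))\,dt$. The next result is proved in the appendix.

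**Proposition 3.2.** *Assume (H). Then $N_\varphi(x_0)$ is the dimension of the linear span of $\{\mu_x:x\in\mathcal S_\varphi(x_0)\}$.*

All occupation measures have mass $1/\lambda$, so for them linear and affine independence coincide.

## 4. Phase Rule for a Typical Potential

**Theorem 4.1.** *Assume (H). For a typical $\varphi\in X$:*

*a) $N_\varphi(x)\le2+(n-1)\kappa$ for every $x\in\mathbb R^n$. In particular, $N_\varphi\le n+1$ if $\lambda>(1-1/n)\delta$.*

*b) For each integer $1\le k\le n\kappa$, the set $\{x:N_\varphi(x)>k\}$ has Hausdorff dimension at most $n-k/\kappa$.*

*Proof.* **Step 1: a tie makes the value conical in the potential.** Fix a sequence in $C_c^\infty$ that is dense in $C_0(\mathbb R^n)$ for the uniform norm. Suppose that $N_\varphi(x)>k\ge1$. By Proposition 3.2, there are affinely independent measures $\mu_0,\dots,\mu_k$ of optimal trajectories from $x$.

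We can then select $k$ terms $\psi=(\psi_1,\dots,\psi_k)$ of the sequence for which the points $\int\psi\,d\mu_i$ are affinely independent in $\mathbb R^k$. The $\psi_j$ are necessarily linearly independent. The convex hull of these points contains a ball with rational center $c$ and rational radius $r>0$.

Write $\varphi_a=\varphi+\langle a,\psi\rangle$. Using the $k+1$ trajectories as competitors for $\varphi_a$, we obtain

$$W_{\varphi_a}(x)\le W_\varphi(x)+\min_i\Big\langle a,\int\psi\,d\mu_i\Big\rangle .$$

Hence

$$W_{\varphi_a}(x)\le W_\varphi(x)+\langle c,a\rangle-r|a|\qquad\forall\,a\in\mathbb R^k. \tag{4.1}$$

**Step 2: flow boxes.** If $f(x,U)=\{0\}$, the only trajectory from $x$ is constant, and $N_\varphi(x)=1$. Otherwise choose $u_0$ with $f(x,u_0)\ne0$. Let $\Theta_s$ be the flow of $f(\cdot,u_0)$, and let $\Sigma$ be the closed unit $(n-1)$-disc centered at $x$ and orthogonal to $f(x,u_0)$. Every orbit passing close to $x$ crosses $\Sigma$, so

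$$K=\{\Theta_s(z):z\in\Sigma,\ |s|\le1\}$$

is a compact neighborhood of $x$. Countably many such sets cover $\{x:f(x,U)\ne\{0\}\}$.

It therefore suffices to fix $K,\psi,c,r$ and to study the compact sets

$$Z_\varphi=\{x\in K:(4.1)\text{ holds}\}.$$

Since $W_\varphi(x)$ is jointly continuous, the map $\varphi\mapsto Z_\varphi$ has a closed graph.

Fix $\varphi$ and $\alpha<1/\kappa$, and restrict $a$ to a ball $D\subset\mathbb R^k$. Put $F(x,a)=W_{\varphi_a}(x)-\langle c,a\rangle$. Then (4.1) gives

$$F(x,a)\le F(x,\tilde a)-r|a-\tilde a|\qquad\text{whenever }x\in Z_{\varphi_{\tilde a}}. \tag{4.2}$$

**Step 3: proof of a).** Let $k$ be the least integer greater than $1+(n-1)\kappa$, so that $k\le2+(n-1)\kappa$. Choose $\alpha$ with $k>1+(n-1)/\alpha$. We show that the closed set $\{\varphi:Z_\varphi\ne\varnothing\}$ is thin. For this it is enough that $A=\{a\in D:Z_{\varphi_a}\ne\varnothing\}$ be a null set.

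Let $M=2\sup_{a\in D}\sup|\ell+\varphi_a|$. Dynamic programming with the constant control $u_0$ gives

$$W_{\varphi_a}(y)\le W_{\varphi_a}(\Theta_h(y))+Mh\qquad\forall\,h\ge0.$$

Consequently, on $[-1,1]\times\Sigma\times D$ the function

$$G(s,z,a)=F(\Theta_s(z),a)+Ms$$

is bounded and nondecreasing in $s$. By (3.1), it is uniformly $\alpha$-Hölder in $z$.

For each $a\in A$, pick a point $\Theta_{s_a}(z_a)\in Z_{\varphi_a}$ and set $G_a=G(s_a,z_a,a)$. If $a,\tilde a\in A$ and $s_a\le s_{\tilde a}$, then monotonicity, Hölder continuity and (4.2) give

$$G_a\le G(s_{\tilde a},z_a,a)\le G(s_{\tilde a},z_{\tilde a},a)+C|z_a-z_{\tilde a}|^\alpha\le G_{\tilde a}-r|a-\tilde a|+C|z_a-z_{\tilde a}|^\alpha .$$

Thus, for all $a,\tilde a\in A$,

$$r|a-\tilde a|\le|G_a-G_{\tilde a}|+C|z_a-z_{\tilde a}|^\alpha. \tag{4.3}$$

Divide the range of $G$ into $O(\varepsilon^{-1})$ intervals of length $\varepsilon$. Divide $\Sigma$ into $O(\varepsilon^{-(n-1)/\alpha})$ pieces of diameter at most $\varepsilon^{1/\alpha}$. By (4.3), $A$ is covered by $O(\varepsilon^{-1-(n-1)/\alpha})$ sets of diameter $O(\varepsilon)$. Its measure is therefore $O(\varepsilon^{k-1-(n-1)/\alpha})$, which tends to zero.

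This proves the bound. If $\lambda>(1-1/n)\delta$, then $2+(n-1)\kappa<n+2$.

**Step 4: proof of b).** Let $\beta>n-k/\kappa$ be rational, and choose $\alpha$ with $\beta>n-k\alpha$. Suppose that $x\in Z_{\varphi_a}$ and $\tilde x\in Z_{\varphi_{\tilde a}}$. Adding the two corresponding inequalities (4.2) and using (3.1), we get

$$r|a-\tilde a|\le C|x-\tilde x|^\alpha .$$

Let $\nu_j(a)$ be the number of closed dyadic cubes of side $2^{-j}$ that meet $Z_{\varphi_a}$. Each cube contributes only for $a$ in a set of diameter $O(2^{-j\alpha})$. Hence $\int_D\nu_j\le C2^{j(n-k\alpha)}$, and $\sum_j2^{-j\beta}\nu_j(a)<\infty$ for a.e. $a$. For such $a$, the $\beta$-dimensional Hausdorff content $\mathcal H^\beta_\infty(Z_{\varphi_a})$ vanishes.

The content can be computed with open covers, so the sets $\{\varphi:\mathcal H^\beta_\infty(Z_\varphi)\ge1/i\}$ are closed. We have just shown that they are thin, and b) follows. □

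Set $H(x,p)=\max_{u\in U}(\langle p,f(x,u)\rangle-\ell(x,u))$. As in [6], $\partial^{L,-}$ denotes the limiting subdifferential.

**Corollary 4.2.** *Assume (H), that $f$ and $\ell$ are differentiable in $x$, that $H(x,\cdot)$ is strictly convex for all $x$, and that $X\subset C^1$. Then, for a typical $\varphi$ and every $x_0$, the set $\partial^{L,-}W_\varphi(x_0)$ has at most $2+(n-1)\kappa$ elements.*

*Proof.* By [6, Theorem 5.5], each $p_0\in\partial^{L,-}W_\varphi(x_0)$ yields some $x\in\mathcal S_\varphi(x_0)$ and a continuous $p$ such that

$$p(0)=-p_0,\qquad x'(t)\in\partial_pH(x(t),e^{\lambda t}p(t))\ \text{ a.e.}$$

If two such trajectories agree on $[0,\tau]$, strict monotonicity of $\partial_pH$ forces their costates to agree there. Distinct subgradients thus give distinct germs. Their number is at most $g_\varphi(x_0)\le N_\varphi(x_0)$. □

**Remark 4.3.** The number $\kappa$ enters the proof only through (3.1). Suppose that all the sets $f(x,U)$ contain a fixed ball centered at $0$. Then (3.1) holds with $\alpha=1$, so typically $N_\varphi\le n+1$ for every discount rate.

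## 5. Persistent Multiplicity and Sharpness of the Phase Rule

We say that multiplicity $m$ is *persistent* for $(f,\ell,\lambda)$ if there is $\varepsilon>0$ such that, whenever $\|\varphi\|<\varepsilon$, some state $x_0$ has $N_\varphi(x_0)\ge m$. By Theorem 4.1, this requires $m\le2+(n-1)\kappa$.

**Proposition 5.1.** *Let $\Delta\subset\mathbb R^n$ be a regular simplex whose vertices $v_0,\dots,v_n$ are unit vectors. Take $U=\Delta$, $f(x,u)=u$ and $\ell(x)=(1+|x|^2)^{-1}$. Then multiplicity $n+1$ is persistent for every $\lambda>0$.*

*Proof.* For $\varphi=0$, the optimal trajectories from $0$ are the rays $t\mapsto tv_i$, since only these satisfy $|x(t)|=t$ for all $t$. Say that a trajectory has type $i$ if $|x(t)-tv_i|\le\eta$ on $[0,T]$. Fix $T$ large and $\eta$ small. Then any $n+1$ trajectories of distinct types have independent occupation measures. By (P1), if $\rho$ and $\|\varphi\|$ are small, every optimal trajectory starting in $\rho\Delta$ has a type.

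Let $\varphi=0$, and let $x_0$ lie on the facet of $\rho\Delta$ opposite to $\rho v_i$. Then $\langle x_0,v_j-v_i\rangle>0$ for some $j$. Given a trajectory $x$ from $x_0$, apply to $x(t)-x_0$ the reflection exchanging $v_i$ and $v_j$, at all times when $\langle x(t)-x_0,v_j-v_i\rangle<0$. The result is admissible, and $|x(t)|$ strictly increases at these times. Hence no trajectory of type $i$ is optimal at $x_0$. By (P1), this remains true on the whole facet for small $\|\varphi\|$.

Now apply the KKM lemma to the closed sets of points of $\rho\Delta$ that admit an optimal trajectory of type $i$. □

To go beyond $n+1$, we need a Hölder map whose zeros cannot be perturbed away. In the next lemma all norms are maximum norms.

**Lemma 5.2.** *Let $0<\alpha<1$, and let $k_1,k_2\ge1$ be integers with $|k_1-k_2|\le1$. Suppose that either $d\ge3$ and $(k_1+k_2)\alpha<d$, or $d=2$ and $k_1\alpha,k_2\alpha<1$. Then there are an integer $b\ge2$, a number $\varepsilon_0>0$ and a smooth $\mathbb Z^d$-periodic map*

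$$h=(h^1,h^2):\mathbb R^d\to[-1,1]^{k_1}\times[-1,1]^{k_2},\qquad h^i\text{ independent of }y_i,$$

*with the following property. Set*

$$w(y)=\sum_{j\ge0}b^{-\alpha j}h(b^jy).$$

*If $\Phi:[0,1]^d\to\mathbb R^{k_1+k_2}$ satisfies $|\Phi|\le\varepsilon_0$ and $|\Phi(y)-\Phi(\tilde y)|\le\varepsilon_0|y-\tilde y|^\alpha$, then $w+\Phi$ vanishes at some point of $[0,1]^d$.*

*Proof.* Let $b$ be large and even, $q=b^\alpha$, and $\Omega=\{0,2,\dots,b-2\}$. Let $\Gamma\subset[-1,1]$ be a $\frac1{2q}$-dense set with at most $3q$ elements. Put

$$M_i=\lceil2(3q)^{k_i}/b\rceil=O\big(b^{(k_i\alpha-1)_+}\big).$$

We claim that $M_1M_2\le(b/2)^{d-2}$ for large $b$. If $d=2$, then $M_1=M_2=1$. If $d\ge3$, the sum of the two exponents is less than $d-2$. Indeed, it equals $(k_1+k_2)\alpha-2$ when both $k_i\alpha\ge1$, and it is less than $\alpha$ otherwise.

So the digits $(\omega_3,\dots,\omega_d)\in\Omega^{d-2}$ can encode an arbitrary pair $(m_1,m_2)$ with $1\le m_i\le M_i$. In turn, $(\omega_2,m_1)$ can encode any element of $\Gamma^{k_1}$, and $(\omega_1,m_2)$ any element of $\Gamma^{k_2}$. We obtain a surjection $\omega\mapsto h_\omega$ from $\Omega^d$ onto $\Gamma^{k_1}\times\Gamma^{k_2}$ whose $i$-th block does not depend on $\omega_i$.

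The intervals $[l/b,(l+1)/b]$, $l\in\Omega$, are disjoint modulo $1$. Using products of periodic cutoffs in the relevant variables, we find $h$ of the required form that equals $h_\omega$ on $(\omega+[0,1]^d)/b$.

Let $\varepsilon_0=1/(2q)$. We choose digits $\omega^j\in\Omega^d$ recursively. Write

$$y^j=\sum_{i<j}b^{-i-1}\omega^i,\qquad e_j=q^j\Big(\Phi(y^j)+\sum_{i<j}q^{-i}h_{\omega^i}\Big).$$

Then $|e_0|\le1$. If $|e_j|\le1$, take $\omega^j$ with $|e_j+h_{\omega^j}|\le1/(2q)$. Since $|y^{j+1}-y^j|\le b^{-j}$,

$$|e_{j+1}|\le q|e_j+h_{\omega^j}|+q^{j+1}|\Phi(y^{j+1})-\Phi(y^j)|\le\tfrac12+q\varepsilon_0=1.$$

The limit $y$ of $y^j$ satisfies $h(b^jy)=h_{\omega^j}$ for all $j$. Hence $w(y)+\Phi(y)=\lim q^{-j}e_j=0$. □

**Theorem 5.3.** *Let $0<\lambda<\delta$, and let $m\ge4$ be an integer. Suppose that*

$$n\ge4\ \text{ and }\ m<2+(n-1)\delta/\lambda,\qquad\text{or}\qquad n=3\ \text{ and }\ m\le2\lceil\delta/\lambda\rceil .$$

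*Then there are a smooth control-affine $f$ and a control independent $\ell\in C_b^\infty$, satisfying (H), for which multiplicity $m$ is persistent.*

*Proof.* Set $d=n-1$, and write $m-2=k_1+k_2$ with $|k_1-k_2|\le1$. Choose $\gamma\in\,]\lambda,\delta[$ so close to $\delta$ that Lemma 5.2 applies with $\alpha=\lambda/\gamma$. Let $b$, $h$ and $w=(w^1,w^2)$ be given by the lemma, and put $M=6\max\{k_1,k_2\}+2$.

**Step 1: the dynamics.** The state is $(s,y)\in\mathbb R\times\mathbb R^d$, and the control is $(u,v)\in[-1,1]\times[-M,M]$. Consider

$$\begin{cases}s'=\gamma s+\sigma(s)u,\\ y'=\gamma\big(y-\chi(s)P(y)\big)+v\big(\theta(s)\mathbf e_1+\theta(-s)\mathbf e_2\big),\end{cases} \tag{5.1}$$

with the following smooth data:

- $\sigma\ge0$ is supported in $]-\frac12,\frac12[$, with $\sigma(0)>0$ and $\sup|\sigma'|<\delta-\gamma$;
- $\theta\ge0$ is supported in $]1,2[$, with $\int_0^\infty\theta(e^{\gamma t})dt=1$;
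- $\chi$ is even, takes values in $[0,1]$, equals $1$ for $|s|\le2$ and vanishes for $|s|\ge3$;
- $P(y)=(p(y_1),\dots,p(y_d))$, where $p$ is bounded, $0\le p'\le1$, and $p(\tau)=\tau$ for $|\tau|\le2M+2$.

The Jacobian of (5.1) is block triangular. Its diagonal blocks have norm at most $\gamma+\sup|\sigma'|<\delta$, and its off-diagonal block is bounded. The change of variable $y\mapsto\eta y$ multiplies the last block by $\eta$, so for small $\eta$ it makes the system $\delta$-Lipschitz. This change does not affect persistence, and we keep the original variables.

Let $y\in[0,1]^d$. A trajectory from $(s_0,y)$ with $|s_0|\le1$ keeps its second component fixed as long as $|s|\le1$. A trajectory from $(1,y)$ has $s=e^{\gamma t}$, and for $s\ge3$ it follows the ray

$$\{(s,\,cs\,\xi)\},\qquad \xi=y+r\mathbf e_1,\qquad r=\int_0^\infty v(t)\theta(e^{\gamma t})\,dt .$$

Here $c>0$ is a constant, and $r$ can be any number in $[-M,M]$. The same holds from $(-1,y)$, with $|s|$ and $\mathbf e_2$ in place of $s$ and $\mathbf e_1$.

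**Step 2: the cost.** Take the following smooth functions:

- $\vartheta\ge0$, supported in $]3,4[$, with $\int_0^\infty e^{-\lambda t}\vartheta(e^{\gamma t})dt=1$;
- $\zeta$, with values in $[0,1]$, supported in $]-3,3[$ and equal to $1$ on $[-2,2]$;
- $\zeta_*\in C_c^\infty(\mathbb R^d)$, equal to $1$ on $[-M-1,M+1]^d$.

Put $\pi_i(\tau)=1-\sum_{l=0}^{k_i}\zeta(3(\tau-6l))$ and $\Lambda=1+\sum_{j\ge0}b^{-\alpha j}$. Let $\ell_0=0$ for $|s|\le3$. For $|s|\ge3$ write $\xi=y/(c|s|)$, let $i=1$ if $s>0$ and $i=2$ if $s<0$, and define

$$\ell_0=\zeta_*(\xi)\Big[\Lambda\vartheta(|s|)\pi_i(\xi_i)+\sum_{j\ge0}\vartheta(b^{-j}|s|)\sum_{l=1}^{k_i}\zeta(\xi_i-6l)\,h^i_l(b^j\xi)\Big].$$

The terms of the series have disjoint supports. On the $j$-th support, $|s|$ is comparable to $b^j$ and $\xi$ is bounded. So the derivatives of $\xi$ of order $\nu\geq1$ are $O(b^{-\nu j})$, and $\ell_0\in C_b^\infty$.

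The running cost is $\ell=\ell_0+\Lambda'\varpi(s)$. Here $\varpi$ is a smooth cutoff with values in $[0,1]$, supported in $]-1,1[$ and equal to $1$ on $[-\frac12,\frac12]$. The constant $\Lambda'$ is fixed in Step 4.

We have $\int_0^\infty e^{-\lambda t}\vartheta(b^{-j}e^{\gamma t})dt=b^{-\alpha j}$, and $h^i$ does not depend on $y_i$. Therefore the unperturbed cost of a trajectory from $(1,y)$, $y\in[0,1]^d$, is

$$\Lambda\pi_1(y_1+r)+\sum_{l=1}^{k_1}\zeta(y_1+r-6l)\,w^1_l(y). \tag{5.2}$$

**Step 3: ties at $s=\pm1$.** Let $\|\varphi\|<\lambda/2$, $w_0^1=0$, and $I_l=[6l-2,6l+1]$ for $0\le l\le k_1$. If $r\in I_l$, the sum in (5.2) equals $w^1_l(y)$. The least perturbed cost among the trajectories with $r\in I_l$ is thus $w_l^1(y)+\Phi^1_l(y)$, where

$$\Phi^1_l(y)=\min_{v:\ r\in I_l}\Big\{\Lambda\pi_1(y_1+r)+\int_0^\infty e^{-\lambda t}\varphi(x(t))\,dt\Big\}.$$

The minimum is attained, because the trajectories with $r\in I_l$ form a compact set. The choice $r=6l-y_1$ shows that $|\Phi_l^1|\le\|\varphi\|/\lambda$.

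If $r$ belongs to no $I_l$, then $\pi_1(y_1+r)=1$. The perturbed cost is then at least $1-\|\varphi\|/\lambda>\Phi^1_0(y)$. Hence

$$W_\varphi(1,y)=\min_{0\le l\le k_1}\big(w^1_l(y)+\Phi^1_l(y)\big).$$

Trajectories from $(1,y)$ and $(1,\tilde y)$ with the same control separate at most like $e^{\gamma t}$. Moreover,

$$\int_0^\infty e^{-\lambda t}\min\{2,\rho e^{\gamma t}\}\,dt\le C\rho^\alpha .$$

It follows that $|\Phi_l^1(y)-\Phi_l^1(\tilde y)|\le C|y-\tilde y|+C\|\varphi\||y-\tilde y|^\alpha$. Combining this with the uniform bound on $\Phi^1_l$, we get

$$|\Phi_l^1(y)-\Phi_l^1(\tilde y)|\le C\big(\|\varphi\|^{1-\alpha}+\|\varphi\|\big)|y-\tilde y|^\alpha .$$

Define $\Phi^2_l$ in the same way from $(-1,y)$. For small $\|\varphi\|$, Lemma 5.2 applies to the map with components $\Phi^i_l-\Phi^i_0$, where $i=1,2$ and $1\le l\le k_i$. It provides $y^*$ such that

$$w_l^i(y^*)+\Phi_l^i(y^*)=\Phi_0^i(y^*)\qquad\text{for all }i,l.$$

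So there are $k_1+1$ optimal trajectories from $(1,y^*)$ and $k_2+1$ from $(-1,y^*)$. They end on pairwise distinct rays.

**Step 4: the last tie.** From any $s_0\in[-1,1]$, one of the controls $u=\pm1$ reaches $|s|=1$ within a fixed time $T_0$. This costs at most $\Lambda'(1-e^{-\lambda T_0})/\lambda+C$, with $C$ independent of $\Lambda'$.

A trajectory with $|s(T_0+1)|\le\frac12$ has satisfied $|s|\le\frac12$ all along. It costs at least $\Lambda'(1-e^{-\lambda(T_0+1)})/\lambda-C$. We fix $\Lambda'$ so large that such a trajectory is never optimal. Then every optimal trajectory from $(s_0,y^*)$ has $|s(T_1)|\ge1$, where $T_1=T_0+1+\gamma^{-1}\log2$.

Let $C_\pm$ be the set of $s_0\in[-1,1]$ for which some optimal trajectory from $(s_0,y^*)$ satisfies $\pm s(T_1)\ge1$. These two sets cover $[-1,1]$, they are closed by (P1), and $\pm1\in C_\pm$. So they have a common point $s^*$.

By (P2), there are $k_1+k_2+2=m$ optimal trajectories from $(s^*,y^*)$ ending on distinct rays. Their occupation measures have disjoint supports in $\{|s|\ge3\}$, hence are independent. Proposition 3.2 gives $N_\varphi(s^*,y^*)\ge m$. □

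Theorem 4.1, Proposition 5.1 and Theorem 5.3 combine as follows.

**Corollary 5.4.** *Let $N^*$ be the largest multiplicity that is persistent for some problem satisfying (H) with given $n,\delta,\lambda$.*

*a) If $\lambda>(1-1/n)\delta$, then $N^*=n+1$.*

*b) If $n\ge4$, $\lambda<\delta$ and $(n-1)\delta/\lambda$ is not an integer, then $N^*=\lfloor2+(n-1)\delta/\lambda\rfloor$. If it is an integer, $N^*$ equals this number or is smaller by one.*

**Example 5.5** (bounded trajectories). Fix $\lambda>0$, $k\ge1$ and $0<\alpha<1/k$. Apply Lemma 5.2 with $d=2$ and $k_1=k_2=k$. Then $h^1$ and $w^1$ are periodic functions of one variable $y$, and $w^1+\Phi$ has a zero for every $\Phi$ with small $\alpha$-Hölder norm.

Suspend the solenoid map

$$(y,\omega)\mapsto\big(by,\ \tfrac12e^{2\pi iy}+b^{-2}\omega\big),\qquad y\in\mathbb R/\mathbb Z,\quad\omega\in\mathbb C,\ |\omega|<1,$$

with return time $\tau=\alpha\lambda^{-1}\log b$. Start at the points $(y,0)$ at height $\tau/4$, whose forward orbits lie in a compact set. Embed the suspension properly in $\mathbb R^9$, and extend its vector field from this compact set to a compactly supported one. The resulting trajectories satisfy

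$$|z(t;y)-z(t;\tilde y)|\le Ce^{\lambda t/\alpha}|y-\tilde y| .$$

Multiply $h_l^1(y)$ by a normalized bump function of the height, supported in $]\tau/2,\tau[$. This gives $\ell_l\in C_c^\infty(\mathbb R^9)$ with $\int_0^\infty e^{-\lambda t}\ell_l(z(t;y))dt=w^1_l(y)$.

Add the equations $s'=-s$ and $r'=\theta_0(s)v$, with $s(0)=1$, $r(0)=0$ and $|v|\le6k+2$. Take the running cost

$$\Lambda\vartheta_0(s)\pi_1(r)+\sum_{l=1}^k\zeta(r-6l)\ell_l(z).$$

Here $\theta_0$ and $\vartheta_0$ are nonnegative bumps supported in $]e^{-\tau/4},1[$ and $]0,e^{-\tau/4}[$, with $\int_0^\infty\theta_0(e^{-t})dt=\int_0^\infty e^{-\lambda t}\vartheta_0(e^{-t})dt=1$.

The total cost is (5.2), with $y_1+r$ replaced by the final value of $r$. Step 3 then yields $k+1$ optimal trajectories with distinct final values of $r$, for every small $\varphi$. So any multiplicity can be persistent in $\mathbb R^{11}$, with all trajectories bounded and $\delta$ depending on $k$.

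## 6. Persistent Continuum of Solutions for a Hyperbolic Discount

The framework of [6] allows discount factors that are not exponential. For these, generic finiteness can fail.

**Theorem 6.1.** *Replace $e^{-\lambda t}$ in (1.1) by $(1+t)^{-2}$. There are a smooth control-affine $f$ on $\mathbb R^3$ and $\ell\in C_b^\infty$, satisfying (H), and a Cantor set $\mathcal K\subset[0,1]$ with the following property. For every $\varphi$ with small $\|\varphi\|$, there is $\eta^*$ such that the optimal trajectories from $(1,0,\eta^*)$ end exactly on the rays through the points $(1,r,\eta^*)$, $r\in\mathcal K$.*

*Proof.* Consider the system

$$s'=s,\qquad y_1'=y_1+\theta(s)v,\qquad y_2'=y_2,\qquad v\in[0,1],$$

where $\theta\ge0$ is smooth, supported in $]1,2[$, and $\int\theta(s)s^{-2}ds=1$. A trajectory from $(1,0,\eta)$ equals $e^t(1,r,\eta)$ for $t\ge\log2$, and $r$ can be any number in $[0,1]$.

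Let $\Phi(r,\eta)$ be the minimum of $\int_0^\infty(1+t)^{-2}\varphi(x(t))dt$ over the trajectories with given $(r,\eta)$. To change $r$ into $\tilde r$, take a convex combination of $v$ with the constant $0$ or $1$. Passing in this way from $(r,\eta)$ to $(\tilde r,\tilde\eta)$ moves $x(t)$ by at most $e^t(|r-\tilde r|+|\eta-\tilde\eta|)$. Set $\varepsilon_j=\exp(-2^j)$. Splitting the integral at $t=2^{j-1}$, we find

$$\operatorname{osc}\Phi\le C\|\varphi\|2^{-j}\quad\text{on every square of side }\varepsilon_j\text{ in }[0,1]^2. \tag{6.1}$$

Fix a large $j_0$, and let $\mathcal I_{j_0}=\mathcal J_{j_0}=\{[0,1]\}$. For $j>j_0$, choose families $\mathcal I_j$ and $\mathcal J_j$ of closed intervals of length $\varepsilon_j$ such that:

- each member of $\mathcal I_{j-1}$ has one child in $\mathcal I_j$ if $j$ is odd, and two if $j$ is even;
- each member of $\mathcal J_{j-1}$ has one child $J\in\mathcal J_j$ for each map $\omega_J:\mathcal I_j\to\{-2,\dots,2\}$;
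- within each family, the concentric triples of the children are disjoint and contained in their parents.

This is possible, because $\#\mathcal I_j\le2^{j/2}$ and $4\cdot5^{2^{j/2}}\varepsilon_j\le\varepsilon_{j-1}$ for large $j$. Let $\mathcal K=\bigcap_j\bigcup\mathcal I_j$.

For an interval $I$, let $\zeta_I$ be a rescaled copy of a fixed cutoff, with values in $[0,1]$, equal to $1$ on $I$ and supported in its triple. Define

$$h_j(r,\eta)=5+\sum_{I\in\mathcal I_j,\ J\in\mathcal J_j}(\omega_J(I)-5)\,\zeta_I(r)\zeta_J(\eta)\in[-2,5].$$

Let $\ell=0$ for $s\le1$, and

$$\ell(s,y)=\sum_{j>j_0}c_j\,\vartheta(2^{-j}\log s)\,h_j(y/s)\qquad\text{for }s>1.$$

Here $\vartheta\ge0$ is a bump supported in $]1,2[$. The constants $c_j$ are determined by $c_j\int_0^\infty(1+t)^{-2}\vartheta(2^{-j}t)dt=2^{-j}$, and they are bounded. The derivatives of $h_j$ of order $\nu$ are $O(\varepsilon_j^{-\nu})$, while $s\ge1/\varepsilon_j$ on the support of the $j$-th term. Hence $\ell\in C_b^\infty$.

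The least cost with given $(r,\eta)$ is the limit $S$ of

$$S_j=\Phi+\sum_{j_0<i\le j}2^{-i}h_i .$$

By (6.1), for small $\|\varphi\|$ we have $|\Phi|\le2^{-j_0}$, and $\operatorname{osc}\Phi\le2^{-j-2}$ on $I\times J$ for all $j\ge j_0$, $I\in\mathcal I_j$ and $J\in\mathcal J_j$. We construct nested intervals $J_j\in\mathcal J_j$ such that

$$|S_j|\le2^{-j}\quad\text{on }I\times J_j\quad\text{for all }I\in\mathcal I_j. \tag{6.2}$$

This holds for $j=j_0$. Suppose that it holds for $j-1$, and let $I'\in\mathcal I_{j-1}$. On $I'\times J_{j-1}$ the function $S_{j-1}-\Phi$ is constant. So $2^jS_{j-1}$ takes values in $[-2,2]$ there, with oscillation at most $\frac12$. Consequently $|2^jS_{j-1}+\omega|\le1$ on this rectangle for some integer $\omega\in[-2,2]$. Assign this integer to the children of $I'$, and let $J_j$ be the child of $J_{j-1}$ labelled by the resulting map. Then (6.2) holds for $j$.

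Let $\eta^*$ be the common point of the $J_j$. By (6.2), $S(r,\eta^*)=0$ for $r\in\mathcal K$. If $r\in[0,1]\setminus\mathcal K$, let $j$ be the last index with $r\in\bigcup\mathcal I_j$. Then $h_{j+1}(r,\eta^*)\ge-2$, and $h_i(r,\eta^*)=5$ for $i\ge j+2$. Therefore

$$S(r,\eta^*)\ge-2^{-j}-2\cdot2^{-j-1}+5\cdot2^{-j-1}>0 .$$

Thus $S(\cdot,\eta^*)$ attains its minimum exactly on $\mathcal K$. □

## 7. Appendix

### 7.1. Proof of Proposition 3.2

*Proof.* We omit the index $\varphi$. Let $Z$ be the set of forks in $R$. Let $E$ be the span of the differences $\mu_x-\mu_y$ with $x,y\in\mathcal S(x_0)$. By (P2), $E$ also contains these differences for $x,y\in\mathcal S(z)$ and $z\in R$. We have to prove that

$$\dim E=\sum_{z\in Z}(g(z)-1). \tag{7.1}$$

**Step 1: if $d=\dim E$ is finite, then $\#Z\le d$.** We vary the discount rate while keeping the family of trajectories fixed. This use of resolvents is in the spirit of Krylov's selection argument [12].

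Let $\mathcal C$ be the Banach space, with the uniform norm, of bounded functions on $R$ that are continuous along every trajectory in $\mathcal S(x_0)$. For $\beta>0$, let $\mathcal C_\beta$ be the closed subspace of those $\psi$ for which, at every $z\in R$, the integral $\int_0^\infty e^{-\beta t}\psi(x(t))dt$ is the same for all $x\in\mathcal S(z)$.

A function in $\mathcal C$ is continuous on each compact arc $x([0,T])$, hence Borel on any finite union of orbits. Linear relations between occupation measures therefore remain valid on $\mathcal C$. So $\mathcal C_\lambda$ has codimension at most $d$.

For $\psi\in\mathcal C_\lambda$, denote the common value of the integrals at $z$ by $Q\psi(z)$. Along every optimal trajectory,

$$Q\psi(x(t))=\int_0^\infty e^{-\lambda s}\psi(x(t+s))\,ds .$$

Thus $Q:\mathcal C_\lambda\to\mathcal C$ is bounded, and $\frac d{dt}Q\psi(x(t))=(\lambda Q\psi-\psi)(x(t))$. It follows that

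$$\int_0^\infty e^{-\beta t}\big(\psi+(\beta-\lambda)Q\psi\big)(x(t))\,dt=Q\psi(x(0)).$$

Let $\Pi$ be a bounded projection of $\mathcal C$ onto $\mathcal C_\lambda$. For $\beta$ near $\lambda$, the operator $I+(\beta-\lambda)Q\Pi$ is invertible, and it maps $\mathcal C_\lambda$ into $\mathcal C_\beta$. So $\mathcal C_\beta$ also has codimension at most $d$.

Suppose that $z_0,\dots,z_d\in Z$ are distinct, and take $x_j,y_j\in\mathcal S(z_j)$ with different germs. Choose disjoint open balls $B_j\ni z_j$, and $\tau>0$ such that $x_j$ and $y_j$ stay in $B_j$ on $[0,\tau]$. Choose $t_j<\tau/(d+1)$ and $\psi_j\in C_c(B_j)$ with $\psi_j(x_j(t_j))\ne\psi_j(y_j(t_j))$. Set

$$a_{ij}(t)=\psi_i(x_j(t))-\psi_i(y_j(t)).$$

For each $\beta$ near $\lambda$, some nontrivial combination of the $\psi_i$ lies in $\mathcal C_\beta$. So the matrix of Laplace transforms $(\hat a_{ij}(\beta))$ is singular. By analyticity and the injectivity of the Laplace transform, the determinant of $(a_{ij})$ with respect to convolution vanishes identically.

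On $[0,\tau]$ the off-diagonal entries are zero, so this determinant equals $a_{00}*\dots*a_{dd}$ there. This contradicts Titchmarsh's theorem.

**Step 2: edges.** By Step 1, both sides of (7.1) are infinite if $Z$ is infinite. So assume that $Z$ is finite. Two optimal trajectories issuing from the same state of $R\setminus Z$ agree until they reach $Z$, since the last state of their common initial arc is a fork.

An *edge* is an arc $e:[0,T_e[\,\to R$ of an optimal trajectory such that $e(0)\in Z$, $e(t)\notin Z$ for $0<t<T_e$, and either $T_e=\infty$ or $e(T_e)\in Z$. Distinct edges have distinct germs.

Suppose that $\inf T_e=0$. Then the right side of (7.1) is infinite. Moreover, some $z\in Z$ is the base point of arbitrarily short closed edges. Repeating them periodically gives optimal trajectories from $z$ whose orbits shrink to $z$ without reducing to it. Along a subsequence their occupation measures are independent, so $\dim E=\infty$ as well.

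From now on assume that $\inf T_e>0$. Then every germ at a point of $Z$ is either constant or the germ of an edge. Put $\rho_e(A)=\int_0^{T_e}e^{-\lambda t}\mathbf 1_A(e(t))dt$.

We claim that the measures $\rho_e$ and the Dirac masses at the points of $Z$ are linearly independent. Since $\rho_e(Z)=0$, it suffices to show that if $e\ne\tilde e$, then $e(t)$ does not lie on $\tilde e$ for small $t>0$.

Suppose instead that $e(t_j)=\tilde e(\tilde t_j)$ with $t_j\downarrow0$. The states that $\tilde e$ visits more than once, if any, form a periodic orbit at positive distance from $Z$. So we may assume that $\tilde e$ visits $e(t_1)$ only once. We have

$$\tilde e(\tilde t_j+t_1-t_j)=e(t_1)=\tilde e(\tilde t_1),$$

so $\tilde t_j-t_j$ equals a constant $c\ge0$. In the limit, $\tilde e(c)=e(0)\in Z$, which forces $c=0$. Then $e$ and $\tilde e$ agree from every $t_j$ on, so $e=\tilde e$. The claim is proved.

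**Step 3: a basis of $E$.** Choose a default germ at each fork, taking the constant germ whenever it is available. For $z\in R$, let $\bar\mu(z)$ be the occupation measure of the optimal trajectory from $z$ that always follows the default.

The right side of (7.1) is the number of non-default edges. For such an edge, set

$$\nu_e=\rho_e+e^{-\lambda T_e}\bar\mu(e(T_e))-\bar\mu(e(0)),$$

omitting the middle term if $T_e=\infty$. By (P2), $\nu_e\in E$. The difference $\nu_e-\rho_e$ is a linear combination of measures of default edges and of Dirac masses on $Z$. By Step 2, the $\nu_e$ are therefore independent.

Finally, suppose that $x\in\mathcal S(x_0)$ enters non-default edges $e_1,e_2,\dots$ at times $t_1<t_2<\cdots$. Let $x^j$ follow $x$ through $e_j$ and the default afterwards, with $x^0$ following the default throughout. Then $\mu_{x^j}-\mu_{x^{j-1}}=e^{-\lambda t_j}\nu_{e_j}$. Summing,

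$$\mu_x-\bar\mu(x_0)=\sum_je^{-\lambda t_j}\nu_{e_j}.$$

So the $\nu_e$ span $E$ when they are finitely many, and (7.1) holds in all cases. □
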